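# A Short Proof of the Cheeger-type Inequality for Constrained Graph Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G$ and $H$ be weighted graphs with the same vertices and the same degrees, with $H$ connected. Fabila Carrasco and Sun (2025) proved that sweeping a generalised eigenvector of the pair finds a cut whose weight in $G$ is at most $4\sqrt{\lambda_2(\Delta_H^G)/\lambda_2(\Delta^H)}$ times its weight in $H$. We give a short, self-contained proof, with $2\sqrt2$ in place of $4$. Folding each edge about its midpoint gives one formula, from which the estimates for both graphs can be read off. The proof needs no rescaling, no random choice and no case analysis.

## 1. Introduction

A clustering task often comes with side information, saying that some pairs of points belong together and others belong apart. Constrained graph clustering records the MUST-LINK pairs as a weighted graph $G$ and the CANNOT-LINK pairs as a weighted graph $H$, on a common vertex set $V$. A good cut is light in $G$ and heavy in $H$, which leads to the quantities

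$$\mathrm{cut}_H^G(S)=\frac{w^G(S,V\setminus S)}{w^H(S,V\setminus S)},\qquad \Phi_H^G=\min_{S\subseteq V}\mathrm{cut}_H^G(S).$$

A ratio with zero denominator is read as $+\infty$.

The spectral relaxation of this problem is a generalised eigenvalue $\lambda_2(\Delta_H^G)$. For graphs with equal degrees, where $H$ has spectral gap $\lambda_2(\Delta^H)>0$, Fabila Carrasco & Sun (2025, Theorem 3.2) showed that

$$\Phi_H^G\le 4\sqrt{\frac{\lambda_2(\Delta_H^G)}{\lambda_2(\Delta^H)}},\tag{1}$$

and that a sweep over the eigenvector finds a cut within this bound. This paper gives a simpler proof of both assertions.

**Related work.** The original proof of (1) has seven steps. It rescales the eigenvector, draws a threshold $t$ with density $2|t|$, and extracts a good threshold from a ratio of expectations. The probability of cutting an edge is bounded separately from above and from below, each time by cases on the signs at its ends. This rounding scheme comes from Trevisan's proof of the classical Cheeger inequality (Trevisan, 2011; see also Spielman, 2018).

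A second route goes through Koutis et al. (2014), whose preprint gives $\Phi_H^G\,\Phi(G)\le 8\lambda_2(\Delta_H^G)$, where $\Phi(\cdot)$ denotes conductance; see also Cucuringu et al. (2016). For equal degrees, the easy direction of Cheeger's inequality gives $\Phi(G)\ge\Phi_H^G\,\Phi(H)\ge\Phi_H^G\,\lambda_2(\Delta^H)/2$, and (1) follows. This deduction leaves the work inside the cited theorem. Its proof divides the vertices by sign and the edges of each graph into two classes, and carries these classes through the estimates.

**Contribution.** We simplify these arguments in two ways. First, we describe an edge by its midpoint and half-length. Folding about the midpoint then gives the upper and lower estimates together, and removes every distinction by sign. Second, we start from the best sweep cut and integrate the inequality that defines it. This removes the rescaling, the probability distribution and the existence argument.

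The remaining ingredients are classical. Integration over level sets with the weight $|t|$, followed by Cauchy–Schwarz, goes back to Cheeger (1970) and underlies both proofs above. Sweeping an arbitrary vector is due to Mihail (1989). The constant $2\sqrt2$ is a by-product, and can also be obtained by tightening Step 5 of the original proof.

## 2. Background & Preliminaries

Throughout, $G=(V,E_G,w^G)$ and $H=(V,E_H,w^H)$ are undirected graphs on $n\ge2$ vertices with positive edge weights. Self-loops are allowed and count twice towards the degree. Unless stated otherwise, each vertex $v$ has the same degree $\deg(v)>0$ in both graphs. For $F\in\{G,H\}$, we write $w^F(S,V\setminus S)$ for the weight of the edges of $F$ with exactly one end in $S$.

**The Laplacian.** We use the inner product $\langle x,y\rangle=\sum_v\deg(v)x_vy_v$ on $\mathbb R^V$. The normalised Laplacian of $F$ is given by $(\Delta^Fx)_v=\deg(v)^{-1}\sum_u w^F_{uv}(x_v-x_u)$. Summing over each edge once, we have

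$$\langle x,\Delta^Fx\rangle=\sum_{uv\in E_F}w^F_{uv}(x_u-x_v)^2,\qquad \langle x,x\rangle=\sum_{uv\in E_F}w^F_{uv}(x_u^2+x_v^2).$$

For connected $H$, the eigenvalues in (1) are

$$\lambda_2(\Delta_H^G)=\min_{0\ne x\perp\mathbf 1}\frac{\langle x,\Delta^Gx\rangle}{\langle x,\Delta^Hx\rangle},\qquad \lambda_2(\Delta^H)=\min_{0\ne x\perp\mathbf 1}\frac{\langle x,\Delta^Hx\rangle}{\langle x,x\rangle}.\tag{2}$$

**Edges as Intervals.** Given $x$, write its values at the two ends of an edge $e$ as $m_e-r_e$ and $m_e+r_e$, with $r_e\ge0$. In this notation the two edge sums become

$$\sum_{e\in E_F}w^F_e\,r_e^2=\frac{\langle x,\Delta^Fx\rangle}{4},\qquad \sum_{e\in E_F}w^F_e\,(m_e^2+r_e^2)=\frac{\langle x,x\rangle}{2}.\tag{3}$$

## 3. Algorithm & Analysis

The *sweep sets* of $x\in\mathbb R^V$ are the sets $S_t=\{v: x_v\le t\}$ for $t\in\mathbb R$. The sweep-set algorithm sorts the vertices by $x$ and returns a sweep set of least cut ratio.

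### 3.1. The Cheeger-type Inequality

**Theorem 3.1.** *Let $G$ and $H$ have the same degrees, and let $x\in\mathbb R^V$ satisfy $\langle x,\Delta^Hx\rangle>0$. The least cut ratio $\varphi$ of a sweep set of $x$ satisfies*

$$\varphi\le\frac{\sqrt{8\,\langle x,\Delta^Gx\rangle\,\langle x,x\rangle}}{\langle x,\Delta^Hx\rangle}.\tag{4}$$

*In particular, if $H$ is connected and $x$ attains the first minimum in (2), then*

$$\Phi_H^G\le\varphi\le2\sqrt2\,\sqrt{\frac{\lambda_2(\Delta_H^G)}{\lambda_2(\Delta^H)}}.\tag{5}$$

*Proof.* An edge $e$ is cut by $S_t$ exactly when $m_e-r_e\le t<m_e+r_e$. Some edge of $H$ has $r_e>0$, so $\varphi$ is finite, and

$$\varphi\, w^H(S_t,V\setminus S_t)\le w^G(S_t,V\setminus S_t)\qquad\text{for all }t\in\mathbb R.$$

Multiplying by $|t|$ and integrating over $\mathbb R$ gives

$$\varphi\sum_{e\in E_H}w^H_e\rho_e\le\sum_{e\in E_G}w^G_e\rho_e,\qquad\text{where }\ \rho_e=\int_{m_e-r_e}^{m_e+r_e}|t|\,dt.\tag{6}$$

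Fold this integral about its midpoint:

$$\rho_e=\int_0^{r_e}\bigl(|m_e+s|+|m_e-s|\bigr)\,ds=2\int_0^{r_e}\max\{|m_e|,s\}\,ds.\tag{7}$$

The maximum lies between $s$ and $\sqrt{m_e^2+r_e^2}$, so $r_e^2\le\rho_e\le2r_e\sqrt{m_e^2+r_e^2}$. Substituting these bounds into (6), and using Cauchy–Schwarz and (3), we obtain

$$\varphi\,\frac{\langle x,\Delta^Hx\rangle}{4}\ \le\ 2\sum_{e\in E_G}w^G_e\,r_e\sqrt{m_e^2+r_e^2}\ \le\ 2\sqrt{\frac{\langle x,\Delta^Gx\rangle}{4}\cdot\frac{\langle x,x\rangle}{2}}.$$

This is (4). A vector attaining the first minimum in (2) has $\langle x,\Delta^Gx\rangle=\lambda_2(\Delta_H^G)\langle x,\Delta^Hx\rangle$ and $\langle x,x\rangle\le\langle x,\Delta^Hx\rangle/\lambda_2(\Delta^H)$, which turns (4) into (5). $\square$

*Remark 3.2 (Disconnected $H$).* If $H$ is disconnected, its spectral gap is zero and (1) gives no information. Fabila Carrasco and Sun then work with vectors orthogonal to $\ker\Delta^H$. Our proof covers this version, because (4) does not assume connectivity. Provided $H$ has an edge that is not a loop, take both minima in (2) over nonzero $x\perp\ker\Delta^H$. The last sentence of the proof then gives (5) unchanged.

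*Remark 3.3 (The classical inequality).* Let $\mathrm{vol}(S)=\sum_{v\in S}\deg(v)$. Give $H$ the weights $\deg(u)\deg(v)/\mathrm{vol}(V)$ for $u\ne v$, and loops of weight $\deg(v)^2/(2\,\mathrm{vol}(V))$. Then $H$ has the degrees of $G$, and $\Delta^H$ is the identity on $\mathbf 1^\perp$. Hence (5) reads

$$\min_{\emptyset\ne S\subsetneq V}\frac{\mathrm{vol}(V)\,w^G(S,V\setminus S)}{\mathrm{vol}(S)\,\mathrm{vol}(V\setminus S)}\le\sqrt{8\lambda_2(\Delta^G)}.$$

The argument above therefore includes a proof of the hard direction of Cheeger's inequality, in the form studied by Lawler & Sokal (1988).

### 3.2. Practical Considerations

An exact eigenvector is not needed. If $H$ is connected and $0\ne x\perp\mathbf 1$ has quotient $R=\langle x,\Delta^Gx\rangle/\langle x,\Delta^Hx\rangle$, then (4) gives $\varphi\le\sqrt{8R/\lambda_2(\Delta^H)}$.

It also suffices that $\deg^G\le\deg^H$, if the inner product uses the degrees of $H$ and the two Laplacian forms are read as edge sums. The second identity in (3), for $F=G$, then holds with "$\le$", which is all the proof uses. In this case there is no need to pad $G$ with loops.

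## 4. Examples

The following examples show the limits of Theorem 3.1 and are not used in its proof. Let $G$ be the path $1,2,\dots,n$ with unit weights. Let $H$ consist of a unit edge between $1$ and $n$, and a unit loop at every other vertex. The degrees agree, and $\Phi_H^G=1$.

### 4.1. The Constant in (4)

Fix $0<q<1$ and put $x_i=q^{i-1}-q^{n-i}$. This vector is strictly decreasing, so $\varphi=1$. Summing geometric series shows that, as $n\to\infty$,

$$\langle x,\Delta^Hx\rangle\to4,\qquad\langle x,\Delta^Gx\rangle\to\frac{2(1-q)}{1+q},\qquad\langle x,x\rangle\to\frac{2(1+q^2)}{1-q^2}.$$

The right side of (4) therefore tends to $\sqrt{2(1+q^2)}/(1+q)$, which tends to $1$ as $q\to1$. So the constant $8$ in (4) cannot be lowered. We do not claim that the constant in (5) is optimal.

### 4.2. The Restriction in Remark 3.2

The vector $x_i=i-(n+1)/2$ is orthogonal to $\mathbf 1$ and has quotient $1/(n-1)$. The only positive eigenvalue of $\Delta^H$ is $2$. If only the second minimum in (2) were restricted to $(\ker\Delta^H)^\perp$, then (1) would give $1\le4/\sqrt{2(n-1)}$, which is false for $n\ge10$. For disconnected $H$, the restriction must therefore apply to both minima.

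## 5. Conclusion

For graphs with equal degrees and $H$ connected, the inequality of Fabila Carrasco and Sun and its sweep guarantee follow from one integration, the folding identity (7), and one use of Cauchy–Schwarz. The same proof handles approximate eigenvectors. It also handles disconnected $H$, once both eigenvalues are taken on $(\ker\Delta^H)^\perp$.
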